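# STEPPING PLANES: LINEAR MEMORY AND POLYNOMIALLY MANY RANDOMIZED QUERIES FOR SEMIALGEBRAIC CONVEX FUNCTIONS OF UP TO EXPONENTIAL DEGREE

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

Let $f$ be a 1-Lipschitz convex function on the unit ball of $\mathbb R^d$ whose graph lies in an algebraic hypersurface of degree at most $\Delta$. We minimize $f$ to accuracy $\epsilon$ with $O(d\log(d/\epsilon)+\log\Delta)$ bits of memory and $(d\log(1/\epsilon))^{O(1)}\log^2(2\Delta)$ function evaluations. The algorithm is randomized, is given $\Delta$, and may reread its random tape at no cost in memory. For $\epsilon\le d^{-1/2}$ and $\Delta\le(d/\epsilon)^{O(d)}$, the memory is optimal up to a constant factor. On this class, this answers the randomized form of Woodworth and Srebro's question whether near-linear memory allows polynomially many queries.

The main tool holds for every convex body. Three stored vectors describe a *stepping plane*, and the Hessian of the body's gauge, averaged over this plane, determines the body up to a polynomial factor. This also gives $O(d\log(d/\epsilon))$ memory and polynomially many queries for all Lipschitz convex functions, provided a query returns the restriction of $f$ to a three-dimensional affine subspace. We do not settle the case of arbitrary convex functions with the ordinary oracle.

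## 2. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the unit ball of $\mathbb R^d$. Throughout, $\log$ is to base 2 and
$$d\ge2,\qquad 0<\epsilon\le 1/2,\qquad \kappa=d/\epsilon,\qquad \Lambda=d\log\kappa\le\kappa^2 .$$
All implied constants are absolute, and "poly" means $\Lambda^{O(1)}$. A *short* number is a fixed-point binary number with $O(\log\kappa)$ bits.

The objective $f:\mathbb B\to\mathbb R$ is convex and 1-Lipschitz. Its minimum is $f^*$, and $K_a=\{x\in\mathbb B:f(x)\le a\}$.

A *$P$-rounding* of a convex body $K$ is a pair $(o,T)$ with $o+T\mathbb B\subseteq K\subseteq o+PT\mathbb B$. In its *normalized coordinates* $T^{-1}(x-o)$ we have $\mathbb B\subseteq K\subseteq P\mathbb B$. In these coordinates:

- $g(y)=\inf\{s>0:y/s\in K\}$ is the gauge, which is convex and 1-Lipschitz;
- $K^\circ$ is the polar body, which contains all gradients of $g$;
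- $g_\tau(y)=\mathbb E\,g(y+\tau\zeta)$ for a standard Gaussian $\zeta$, and $H_\tau=\nabla^2g_\tau$.

A *plane* is a pair $(x,U)\in\mathbb R^d\times\mathbb R^{d\times2}$, regarded as a vector in $\mathbb R^{3d}$. We put $y_t=x+Ut$ and $\overline\phi=\int_{[0,1]^2}\phi(y_t)\,dt$.

As in [WS, MSSV], an algorithm with $M$ bits of memory keeps $M$ bits between consecutive queries, and computation is otherwise unrestricted. A randomized algorithm is a probability distribution over deterministic ones. Equivalently, it has a read-only tape of random variables that is not charged to memory.

## 3. Theories and proofs

Gradient descent uses $O(d\log(1/\epsilon))$ bits and $O(\epsilon^{-2})$ queries. Cutting-plane methods use $O(d\log(1/\epsilon))$ queries and quadratic memory. Woodworth and Srebro [WS, Question 2] ask whether near-linear memory allows polynomially many queries at high accuracy. The recursive method of [BZJ] takes $(O(\log(1/\epsilon)))^d$ queries at optimal memory.

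Polynomial lower bounds appear in [MSSV, CP, MNS], and Marsden et al. ask for better algorithms on structured classes. For feasibility problems with a separation oracle, the lower bounds are superpolynomial [Bl, YB].

We start from Yu [Yu], who shows that one stored *stepping point* gives repeated access to all the nearly orthogonal gradients of the function of Marsden et al. Blanchard [Bl, Section 3.1] notes the same phenomenon as an obstacle to lower bounds. We use the oracle as storage in the same way, but recover a whole $d\times d$ preconditioner from it.

**Assumption 1.** *There is a known $N\ge1$ with the following property. Let $g$ be the gauge of $K_a-o$, where $a>f^*$ and $o$ is interior to $K_a$, and let $v\ne0$. For almost every $y$, one can delete at most $N$ points from the line $y+\mathbb Rv$ so that*

(a) *$g$ is $C^2$ in a neighborhood in $\mathbb R^d$ of every remaining point;*

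(b) *$v^T\nabla^2g\,v$ is monotone on every remaining interval.*

The property is unchanged by a linear change of coordinates. Section 3.2 verifies it with $N=6(\Delta+2)^2$ for functions of degree $\Delta$.

**Theorem 2.** *Under Assumption 1, a randomized algorithm finds $x\in\mathbb B$ with $f(x)\le f^*+\epsilon$, with probability at least $2/3$, using*
$$O\big(d\log(d/\epsilon)+\log N\big)\ \text{bits of memory}\quad\text{and}\quad \big(d\log(1/\epsilon)\big)^{O(1)}\log^2(2N)\ \text{evaluations of }f .$$

At least $\Omega(d\log(1/\epsilon))$ bits are needed already for the degree-two functions $\|x-x_0\|$ [WS, Theorem 5]. That counting argument extends to randomized algorithms by fixing the tape. The exponent in our query bound is a large absolute constant, which we do not optimize.

A *section query* names an affine subspace of dimension at most three and returns the restriction of $f$ to it.

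**Theorem 3.** *For every 1-Lipschitz convex $f$, a randomized algorithm finds an $\epsilon$-minimizer with probability at least $2/3$, using $O(d\log(d/\epsilon))$ bits of memory and $(d\log(1/\epsilon))^{O(1)}$ section queries.*

Matrices will never be stored. Their entries are *requested* one at a time and recomputed. Every randomized subroutine has its own fixed portion of the tape, so recomputation always gives the same answer.

We use two published facts.

- Let $h$ be convex and $L$-Lipschitz on $[-R,R]^d$. Consider the lazy Metropolis walk for $e^{-h}$ on a grid of mesh $\alpha\le1/(dL)$. From any start, it is within total variation $\theta$ of stationarity after a number of steps polynomial in $d$, $R/\alpha$ and $\log(1/\theta)$ [AK].
- A convex body with centroid $0$ and covariance $I$ contains $\mathbb B$ and is contained in $(d+1)\mathbb B$ [KLS, Theorem 4.1].

**Lemma 4.** *Let $\theta=1/\mathrm{poly}$, and let all given matrices have short entries. Each of the following tasks takes $O(\Lambda)$ bits and polynomially many requests and membership queries, and fails with probability at most $\theta$.*

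(a) *Given $\kappa^{-O(1)}I\preceq Q\preceq\kappa^{O(1)}I$, compute an entry of its Cholesky factor, or of the inverse factor, to any prescribed accuracy $\kappa^{-O(1)}$.*

(b) *Minimize to within $\theta$ a convex poly-Lipschitz function on a cube of polynomial size. Here the function must be computable within these resources to any inverse-polynomial error and failure probability.*

(c) *Given a poly-rounding of $K$, produce a point within distance $\theta$ of a uniform point of $K$, or of $K^\circ$, in normalized coordinates.*

(d) *Given a poly-rounding of $K$, compute the center and any requested entry of a fixed $4d$-rounding with short entries.*

*Proof.* (a) Up to sign, each nonzero entry is a minor of $Q$ divided by the square root of a product of two leading principal minors. After scaling, it suffices to compute the determinant of an integer matrix $A$ of order at most $d$. This determinant has $O(\Lambda)$ bits.

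For a prime $p>d$, compute $\operatorname{tr}A^j \bmod p$ for $j\le d$ by applying $A$ repeatedly to each coordinate vector. This takes $O(d\log p)$ bits, and Newton's identities give $\det A\bmod p$ (Le Verrier's method). Chinese remaindering over $O(\Lambda)$ primes of polynomial size recovers $\det A$, with a running residue of $O(\Lambda)$ bits.

(b) The Metropolis walk stores only one grid point and counters. With sufficiently small inverse-polynomial evaluation errors, it agrees with the exact walk under a coupling, except with inverse-polynomial probability. Run it for $e^{-\beta h}$ on a fine grid. Under this density $\mathbb E(h-\min h)\le d/\beta$, so a polynomial $\beta$ suffices.

(c) Bisection evaluates $g$. The density proportional to $e^{-\beta(g-1)_+}$ is uniform on $K$ and gives mass at most $d/(\beta-d)$ to the complement, so the walk samples $K$. The gauge of $K^\circ$ at $c$ equals $\max_y\{\langle c,y\rangle-\beta'(g(y)-1)_+\}$ whenever $\beta'\ge P\|c\|$. It can be evaluated by (b), and the same method then samples $K^\circ$.

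(d) Take polynomially many samples from (c), regenerating them when needed. Let $o'$ be their mean and $S$ the Cholesky factor of their covariance, both rounded. Measure in coordinates where $K$ has centroid $0$ and covariance $I$. Chebyshev's inequality gives $\|o'\|\le0.1$ and puts the singular values of $S$ in $[0.9,1.1]$. By [KLS], $(o',S/2)$ is a $4d$-rounding. Compose it with the given coordinate map. □

### 3.1. Initializing the stepping plane

A random plane can miss most of a convex body. If $K$ is a simplex, the plane meets few of the linear pieces of $g$, and its averaged Hessian has low rank. We therefore choose the directions of the plane at random but optimize its position, so that its average gradient is a random point of $K^\circ$. Planes are then sampled with density proportional to the determinant of their averaged Hessian.

Work in the normalized coordinates of a $P$-rounding, where $P=8d$. For $0<\delta\le1/10$, set
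$$R=\frac{7Pd^2}{\delta},\quad \lambda=\frac{\delta}{8PdR},\quad \rho=\Big(\frac{\delta\lambda^3}{10^9d^2}\Big)^4,\quad s_0=\frac{\lambda\rho^2}{4d},\quad \sigma=\frac{\delta s_0}{4d},$$
$$F(x,U)=\overline{g_\rho}+\tfrac\lambda2\|x\|^2,\qquad M(x,U)=\nabla_x^2F=\overline{H_\rho}+\lambda I .$$

**Algorithm 1: Initialize the stepping plane**

1. Independently draw $U$ with density proportional to $e^{-\|U\|_F}$, a uniform $c\in(1-1/d)K^\circ$, and a standard Gaussian $\xi\in\mathbb R^{3d}$.
2. Let $x$ minimize $F(x,U)-\langle c,x\rangle$.
3. Output $\Pi=(x,U)+\sigma\xi$.

The difficulty is that $\overline{H_\rho}$ averages over a $d$-dimensional neighborhood of the plane, and sampling that neighborhood requires the matrix we want to discard. We must show that the curvature is already present on the plane itself. Plane averages are classically smoothing under Lebesgue measure, but our planes are biased by a determinant that can vary exponentially in $d$. The next lemma uses this determinant to integrate by parts.

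Let $\mu$ be the probability density on planes proportional to $\pi\det M$, where $\pi=e^{-\|x\|/R-\|U\|_F}$.

**Lemma 5.** *Let $h$ be $g_\rho$ or a difference $g_\tau-g_r$, and let $J=\nabla^2h$. Then*
$$\mathbb E_\mu\operatorname{tr}\big(\overline JM^{-1}\overline J\big)\le15\,\mathbb E_\mu\Big[\big(\overline{\|\nabla h\|}\big)^{1/2}\cdot\overline{\|JM^{-1}\|}\Big]. \tag{3.1}$$

*Proof.* Fix distinct $s,t\in[0,1]^2$ and put $w=(s-t)/\|s-t\|^2$. Let $\partial_j$ be the derivative in the space of planes along the constant vector $(-\langle w,t\rangle e_j,\ e_jw^T)$. Then $\partial_jy_{t'}=\langle w,t'-t\rangle e_j$. In particular, $\partial_jy_t=0$ and $\partial_jy_s=e_j$. Moreover,
$$\partial_kM_{ij}=\int\langle w,t'-t\rangle\,(\nabla^3g_\rho)_{ijk}(y_{t'})\,dt'$$
is symmetric in $i,j,k$. Piola's identity therefore gives $\sum_j\partial_j\big(\det M\cdot(M^{-1})_{ij}\big)=0$.

Write $J_{jk}(y_s)=\partial_j[(\nabla h)_k(y_s)]$ and integrate by parts. This is justified because $\pi$ is Lipschitz and decays exponentially, while the other factors and their derivatives are bounded. The only surviving derivative falls on $\pi$:
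$$\mathbb E_\mu\operatorname{tr}\big(J(y_t)M^{-1}J(y_s)\big)=-\mathbb E_\mu\big[\nabla h(y_s)^TJ(y_t)M^{-1}\,\partial\ln\pi\big].$$
Here $\|\partial\ln\pi\|\le(1+\sqrt2/R)\|w\|\le2/\|s-t\|$. Since $\|\nabla h\|\le2$, every $\alpha>0$ gives
$$\int\frac{\|\nabla h(y_s)\|}{\|s-t\|}\,ds\le4\pi_0\alpha+\frac{\overline{\|\nabla h\|}}{\alpha},$$
where $\pi_0=3.14\ldots$ is the area of the unit disc. Optimize $\alpha$ and integrate over $t$. Finally, $8\sqrt{\pi_0}<15$. □

**Theorem 6.** *Let $K$ be any convex body with $\mathbb B\subseteq K\subseteq8d\,\mathbb B$. In Algorithm 1 there is an event $\mathcal G$ of probability at least $1-3\delta$ on which $\|U\|_F\le2d/\delta$, $\|x\|\le R$ and $\|\sigma\xi\|\le s_0/2$. For all $0<\tau\le r\le\rho$, the following statements hold:*

1. $\mathbb P\big[\mathcal G\text{ and }\overline{H_\tau}(\Pi)\not\succeq\lambda I\big]\le\delta$.
2. *For every fixed $\Xi\in\mathbb R^{3d}$ with $\|\Xi\|\le\sigma$,*
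$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\|\overline{H_\tau}(\Pi+\Xi)-\overline{H_r}(\Pi+\Xi)\|\big]\le10^6(d/\lambda)^2r^{1/8}.$$

It remains to read the averaged Hessian from the oracle. Uniform samples find its bounded part but miss the creases of $g$. Where the Hessian is very large, it is nearly of rank one, so a gradient increment along a line reveals it. This is a quantitative counterpart, for convex functions, of Alberti's rank-one theorem [Al]. Convexity lets us sample these increments by bisection.

Let $u$ be the first direction of $\Pi$, and put $L=3d/\delta$. The parameters $m$ and $\ell$ are chosen in Section 3.3.

**Algorithm 2: Access the shape**

1. For $j=1,\dots,m$, read independent uniform $t_j\in[0,1]^2$, $s_j\in[0,1]$ and $\vartheta_j\in[-L,L]$ from the tape.
2. Divide the segment $\{y_{(t,s_j)}:0\le t\le1\}$ of $\Pi$ into $1/\ell$ equal cells. By bisection, find the cell $I$ across which $\langle u,\nabla g\rangle$ passes $\vartheta_j$.
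3. Let $p_I$ be the increment of $\nabla g$ across $I$, and put $n_j=p_I/\langle u,p_I\rangle$. If there is no such cell, put $n_j=0$.
4. Output the requested entry of
$$\widehat Q=\frac1m\sum_{j=1}^m\Big(\nabla^2g(y_{t_j})+2L\,n_jn_j^T\Big).$$

This formula is covariant. In the original coordinates, on the plane $T\Pi$, it produces $T^{-T}\widehat QT^{-1}$ without using $T$.

From now on, $\epsilon_0=\epsilon/(20d)$ and $\delta=c_0/\Lambda$ for a small absolute constant $c_0$.

**Theorem 7.** *Suppose that Assumption 1 holds, that $K_a$ contains a ball of radius $\epsilon_0$, that $a>f^*$, and that $(o,T)$ is an $8d$-rounding of $K_a$ with short entries. Then:*

1. *A finite-precision version of Algorithm 1 takes $O(\Lambda)$ bits and polynomially many requests and evaluations. It leaves a record of $O(\Lambda)$ bits.*
2. *From $a$, $o$, this record and the tape, any entry of a fixed symmetric matrix $Q$ with short entries can be computed with $O(\Lambda+\log N)$ bits and $\mathrm{poly}\cdot\log^2(2N)$ evaluations. No entry of $T$ is requested.*
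3. *With probability $1-O(\delta)$, we have $\Lambda^{-C}I\preceq T^TQT\preceq\Lambda^CI$, where $C$ is absolute.*

We store $\lfloor f(0)\rfloor\bmod8$, which suffices to subtract $\lfloor f(0)\rfloor$ from every later answer. We may thus assume $-1\le f<2$. The outer loop follows the random-walk method of [BV], with its stored matrix replaced by a stepping plane.

**Algorithm 3: Minimize $f$**

Start with $a=2$ and $(o,T)=(0,I)$. Repeat the following round.

1. Replace $(o,T)$ by a $4d$-rounding of $K_a$, using Lemma 4(d).
2. If $a-f(o)\le4\epsilon_0$, output $o$.
3. Replace $a$ by a multiple of $\epsilon_0$ in $\big[\frac{a+f(o)}2,\frac{3a+f(o)}4\big]$, and replace $T$ by $T/2$.
4. Compute the record of Theorem 7, and erase the previous record.
5. Let $G$ be the Cholesky factor of the new matrix $Q=GG^T$. From now on, $T$ denotes $\frac12\Lambda^{-C/2}G^{-T}$, rounded to short entries.

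The new record does not refer to the old one. This is why the cost of a request does not grow from round to round.

### 3.2. Verification of Assumption 1 for semialgebraic functions

Say that $f$ has *degree at most $\Delta$* if a nonzero real polynomial of degree at most $\Delta$ vanishes on its graph. The coefficients are unrestricted. Every semialgebraic function has finite degree. Some examples follow.

| Function | Degree at most |
|---|---|
| Maximum of $n$ affine functions, including the class of [MSSV] | $n$ |
| Maximum of $n$ convex polynomials of degree $k\ge1$ | $nk$ |
| Largest eigenvalue of an affine family of symmetric $n\times n$ matrices | $n$ |
| Sum of $n$ Euclidean norms of affine maps | $2^n$ |

**Lemma 8.** *If $f$ has degree at most $\Delta$, then Assumption 1 holds with $N=6(\Delta+2)^2$.*

*Proof.* Let $p(x,s)$ vanish on the graph of $f$, and fix $a>f^*$. By convexity, $\{f=a\}$ is nowhere dense. By continuity we may therefore divide all factors $s-a$ out of $p$, after which $p(\cdot,a)\not\equiv0$. The boundary of $K_a-o$ lies in the zero set of
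$$p_1(y)=p(o+y,a)\,(1-\|o+y\|^2),$$
which has degree at most $k=\Delta+2$. Hence the nonzero polynomial $s^kp_1(y/s)$ vanishes on the graph of $g$.

Let $q(y,s)$ be the product of its distinct irreducible factors that involve $s$. By continuity, $q$ also vanishes on the graph of $g$. The resultant of $q$ and $\partial_sq$ with respect to $s$ is a nonzero polynomial in $y$ of degree at most $k^2$. Outside its zero set, $\partial_sq(y,g(y))\ne0$, so $g$ is analytic there by the implicit function theorem. Almost every line in direction $v$ meets the zero set in at most $k^2$ points. Delete them.

On such a line, put $\varphi(t)=g(y+tv)$ and $\tilde q(t,s)=q(y+tv,s)$. Implicit differentiation gives
$$\varphi'''=q_3(t,\varphi)\big/\big(\partial_s\tilde q(t,\varphi)\big)^5,\qquad\deg q_3\le5k .$$
On each remaining interval, analyticity puts the graph of $\varphi$ on a single irreducible factor of $\tilde q$. If that factor divides $q_3$, then $\varphi''$ is constant on the interval. By Bézout's theorem, the other factors have at most $5k^2$ common zeros with $q_3$ in total. Deleting these points as well leaves intervals on which $\varphi''$ is monotone. □

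### 3.3. Proof of Theorems

**Proof of Theorem 6.**

*Step 1: the law of $(x,U)$.* Put $D=(1-1/d)K^\circ$. For $c\in D$ we have $\langle c,x\rangle\le(1-1/d)g(x)$. Since $g_\rho\ge g\ge\|\cdot\|/P$,
$$F(x,U)-\langle c,x\rangle\ge\frac{\|x\|}{Pd}-\sqrt2\|U\|_F,\qquad F(0,U)\le\sqrt2\|U\|_F+1 .$$
As $\mathbb E\|U\|_F=2d$, we have $\|U\|_F\le2d/\delta$ with probability at least $1-\delta$. For such $U$ and all $c\in D$, the minimizer satisfies $\|x\|\le R$.

For fixed $U$, the map $c\mapsto x$ is the inverse of the diffeomorphism $\nabla_xF$, and its Jacobian is $M^{-1}$. The body $D$ contains $\mathbb B/(2P)$, so its surface area is at most $2Pd\operatorname{vol}D$. When $\|U\|_F\le2d/\delta$, the divergence theorem gives
$$\mathbb E_c\operatorname{tr}M^{-1}\le2PdR=\delta/(4\lambda).$$
Thus $M(x,U)\succeq4\lambda I$ except with probability $\delta$. Also $\|\sigma\xi\|\le s_0/2$ except with probability $\delta$. Let $\mathcal G$ be the intersection of these three events.

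For every $c\in\mathbb R^d$, the minimizer satisfies $c-\lambda x\in K^\circ$, so $\|x\|\ge\operatorname{dist}(c,K^\circ)/\lambda$. The $s$-neighborhood of $K^\circ$ lies in $(1+Ps)K^\circ$. Hence, for every $U$,
$$\int e^{-\|x\|/R}\det M\,dx\le\operatorname{vol}K^\circ\int_0^\infty e^{-s}(1+P\lambda Rs)^d\,ds\le2\operatorname{vol}K^\circ\le8\operatorname{vol}D .$$
Given $U$, the density of $x$ is $\det M/\operatorname{vol}D$ on its support. It follows that the joint density of $(x,U)$, restricted to $\|U\|_F\le2d/\delta$, is at most $8e\,\mu$.

Differentiating the Gaussian kernel shows that $\overline{H_r}$ is a $3/r^2$-Lipschitz function of the plane. Consequently, a shift of norm at most $s_0$ changes $M$ by at most $\lambda$ and $\ln\mu$ by at most $1$. For every $\Psi\ge0$ and $\|\Xi\|\le\sigma$, we obtain
$$\mathbb E[\mathbf 1_{\mathcal G}\Psi(\Pi+\Xi)]\le60\,\mathbb E_\mu\Psi,\qquad\text{and}\qquad M(\Pi)\succeq3\lambda I\ \text{ on }\mathcal G. \tag{3.2}$$

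*Step 2: a bound on $M$ that does not depend on $\rho$.* For a positive semidefinite field $H$, Cauchy–Schwarz gives
$$\overline{\|HM^{-1}\|}\le(\operatorname{tr}\overline H)^{1/2}\big(\operatorname{tr}M^{-1}\overline HM^{-1}\big)^{1/2}. \tag{3.3}$$
Apply (3.1) to $h=g_\rho$, for which $\overline J=M-\lambda I$. With $X=\mathbb E_\mu\operatorname{tr}M$, the result is $X-2\lambda d\le15\sqrt{Xd/\lambda}$. Therefore
$$1+X\le230\,d/\lambda. \tag{3.4}$$

*Step 3: removing the smoothing.* Define
$$Y_{\tau,r}=\big\|M^{-1/2}(\overline{H_\tau}-\overline{H_r})\big\|_F^2,\qquad W_\tau=1+\operatorname{tr}M+Y_{\tau,\rho}.$$
Then
$$\operatorname{tr}\overline{H_\tau}\le\operatorname{tr}M+\sqrt{Y_{\tau,\rho}\operatorname{tr}M}\le2W_\tau,\qquad \pm(\overline{H_\tau}-\overline{H_\rho})\preceq\sqrt{Y_{\tau,\rho}/\lambda}\;M. \tag{3.5}$$
In particular $\overline{H_\tau}\preceq2\sqrt{W_\tau/\lambda}\,M$, so (3.3) yields
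$$\overline{\|H_\tau M^{-1}\|}\le(2\sqrt d/\lambda)\,W_\tau^{3/4}. \tag{3.6}$$

Next, for $\tau<r$ put $r'=\sqrt{r^2-\tau^2}$ and
$$\chi=g_\tau(y+r'\zeta)-g_\tau(y)-r'\langle\nabla g_\tau(y),\zeta\rangle\in[0,2r'\|\zeta\|].$$
Convexity and Gaussian integration by parts give $\mathbb E\chi\le r'^2\operatorname{tr}H_r(y)$ and $\nabla g_r(y)-\nabla g_\tau(y)=\mathbb E[\zeta\chi]/r'$. By Cauchy–Schwarz,
$$\|\nabla g_r(y)-\nabla g_\tau(y)\|^2\le\frac{\mathbb E\chi\cdot\mathbb E[\|\zeta\|^2\chi]}{r'^2}\le4d^2r\operatorname{tr}H_r(y).$$
For $h=g_\tau-g_r$, this and (3.5) give $(\overline{\|\nabla h\|})^{1/2}\le2\sqrt d\,(rW_r)^{1/4}$. Substituting this bound and (3.6) into (3.1), we get
$$\mathbb E_\mu Y_{\tau,r}\le(120d/\lambda)\,r^{1/4}\,\mathbb E_\mu(W_\tau+W_r). \tag{3.7}$$

All these expectations are finite, because each $H_\tau$ is bounded. Take $r=\rho$ first. Since $W_\rho\le W_\tau$, the choice of $\rho$ gives $\mathbb E_\mu Y_{\tau,\rho}\le\frac12\mathbb E_\mu W_\tau$. By (3.4), $\mathbb E_\mu W_\tau\le460d/\lambda$ for all $\tau\le\rho$. Returning to (3.7),
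$$\mathbb E_\mu Y_{\tau,r}\le2\cdot10^5(d/\lambda)^2r^{1/4}. \tag{3.8}$$

By (3.2), (3.8) and Markov's inequality, $\mathbb P[\mathcal G,\ Y_{\tau,\rho}(\Pi)>\lambda/9]\le\delta$. On the rest of $\mathcal G$, (3.5) gives $\overline{H_\tau}\succeq\frac23M-\lambda I\succeq\lambda I$. This proves statement 1.

For statement 2, use $\|\overline{H_\tau}-\overline{H_r}\|\le(Y_{\tau,r}\operatorname{tr}M)^{1/2}$ together with Cauchy–Schwarz, (3.2), (3.4) and (3.8). □

**Proof of Theorem 7.** The hypotheses give $\|T\|\le1$ and $\|T^{-1}\|\le8d/\epsilon_0$. All parameters of Algorithm 1, and their inverses, are polynomial.

*Step 1: the record.* Since $F$ is $\lambda$-strongly convex in $x$, the minimizer is a poly-Lipschitz function of $(c,U)$. We can evaluate $F$ by Monte Carlo sampling. Lemma 4(b,c) therefore produces a plane $\Pi_0$ within distance $\delta\sigma$ of $(x,U)$, except with probability $O(\delta)$.

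Choose $\sigma'=\kappa^{-O(1)}$ with $\sigma'\|T^{-1}\|\sqrt{3d}\le\delta\sigma$. The record is a short approximation to $T(\Pi_0+\sigma\xi)$ with error at most $\delta\sigma'$. Whenever it is used, we add $\sigma'\xi'$ to it, where $\xi'$ is one more fixed standard Gaussian on the tape.

Two Gaussians with covariance $s^2I$ and means at distance $h$ are within total variation $h/s$. Apply this first with $\xi'$, to remove the rounding error. Then apply it with $\xi$, to remove $\Pi_0-(x,U)+\sigma'T^{-1}\xi'$. The plane actually used is thus within total variation $O(\delta)$ of $T\Pi$, and it suffices to analyze the ideal plane $\Pi$.

In the expectations below we condition on $(x,U)$ with $\|U\|_F\le2d/\delta$, and $y_t$ denotes a point of $\Pi$. Then $\mathbb E\|u\|^2\le L^2$, and $\|u\|\le L$ on $\mathcal G$. Given $u$, the point $y_t$ is an isotropic Gaussian with variance at least $\sigma^2$. Given $y_t$, the vector $u$ is an isotropic Gaussian with variance at least $\sigma^2/2$.

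*Step 2: flat points.* Let $\gamma=\kappa^{-C'}$, where the absolute constant $C'$ is chosen last. Let $\ell$ be the largest power of two not exceeding $\gamma^4/(50N)$. Call $y$ *flat in direction $v$* if $g$ is $C^2$ near the segment $y+[-\ell,\ell]v$ and $v^T\nabla^2g\,v$ varies by at most $\gamma$ on it. We claim that, for $0<\|v\|\le1/\gamma$ and almost every $y$,
$$\operatorname{meas}\{t\in\mathbb R:\ y+tv\text{ is not flat in direction }v\}\le\gamma. \tag{3.9}$$

Indeed, $\varphi(t)=g(y+tv)$ satisfies $\int\varphi''\le2/\gamma$. Hence $\varphi''>4/\gamma^2$ only on a set of measure at most $\gamma/2$. Subdivide the intervals of Assumption 1 where $\varphi''$ passes $j\gamma$, for $1\le j\le\lceil4/\gamma^3\rceil$. There are at most $11N/\gamma^3$ division points in all, and their $\ell$-neighborhoods have measure at most $\gamma/2$. All other points are flat.

*Step 3: what Algorithm 2 sees on average.* Let $h$ be smooth, convex and 1-Lipschitz, and let $y$ be an isotropic Gaussian with variance at least $\sigma^2$. For orthonormal $v,v'$,
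$$\mathbb E\operatorname{tr}\nabla^2h(y)\le\sqrt d/\sigma,\qquad \mathbb E\big[h_{vv}h_{v'v'}-h_{vv'}^2\big](y)\le1/\sigma^2. \tag{3.10}$$
The first inequality is Gaussian integration by parts. For the second, restrict $h$ to a translate of $\operatorname{span}(v,v')$. The determinant integrates to the area of the gradient image, which lies in the unit disc, and the conditional density of $y$ is at most $1/(2\pi_0\sigma^2)$.

Choose polynomial $1/\beta$ and $A\ge1$ so that
$$\frac{4d\sqrt\beta}{\sigma^2}+\frac{dL^2}{A\sigma^2}\le\frac{\delta\lambda}8. \tag{3.11}$$
Fix $\tau\le\rho$, and put $b=u^TH_\tau u$. Call a point *grazing* if $b\le\beta\operatorname{tr}H_\tau$ there. If $H_\tau\ne0$, this requires the component of $u$ along a top eigenvector of $H_\tau$ to be at most $\sqrt{d\beta}$ in absolute value. Given $y_t$, that has probability at most $2\sqrt{d\beta}/\sigma$. By (3.10), the integral of $\operatorname{tr}H_\tau$ over the grazing points has expectation at most $2d\sqrt\beta/\sigma^2$.

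For a cell $I$ on the segment with second parameter $s$, put
$$H_I=\int_IH_\tau(y_{(t,s)})\,dt,\qquad p_I=H_Iu,\qquad b_I=u^TH_Iu .$$
Thus $p_I$ is the increment of $\nabla g_\tau$ across $I$, and $\overline{H_\tau}=\int_0^1\sum_IH_I\,ds$. There are three kinds of cells.

(i) *$b_I\le\frac\beta2\operatorname{tr}H_I$.* The non-grazing points contribute at most $b_I/\beta$ to the trace. Hence $\operatorname{tr}H_I$ is at most twice the contribution of the grazing points.

(ii) *Case (i) fails and $b_I\ge A\ell$.* Here $\|p_I\|^2\le b_I\operatorname{tr}H_I\le2b_I^2/\beta$. Write $H_I=p_Ip_I^T/b_I+S_I$, where $S_I\succeq0$. For an orthonormal basis $(v_k)$ of $u^\perp$,
$$b_I\operatorname{tr}S_I=\sum_k\big[(u^TH_Iu)(v_k^TH_Iv_k)-(u^TH_Iv_k)^2\big].$$
Given $u$, the matrix $H_I/\ell$ is the Hessian of the convex function $y\mapsto\ell^{-1}\int_0^\ell g_\tau(y+tu)\,dt$ at the left endpoint of $I$. By (3.10), the right side has expectation at most $\ell^2dL^2/\sigma^2$. Summing over the $1/\ell$ cells, the remainders $S_I$ have expected total trace at most $dL^2/(A\sigma^2)$.

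(iii) *Case (i) fails and $b_I<A\ell$.* Non-grazing points with $b\le2A$ have $\operatorname{tr}H_\tau\le2A/\beta$. Non-grazing points with $b>2A$ contribute trace at most $A\ell/\beta$, and they occur only if $b$ varies by more than $A$ on $I$. For small $\tau$, this is impossible in a cell containing a point that is flat in direction $u$. By (3.9) and bounded convergence in $s$, their total contribution on $\mathcal G$ is almost surely at most $A\gamma/\beta+o(1)$ as $\tau\to0$.

Now use the Hessian and the increments of $g$ itself to define
$$Q^*=\int\nabla^2g(y_t)\,\mathbf 1\Big\{\operatorname{tr}\nabla^2g(y_t)\le\frac{3A}\beta\Big\}dt+\int_0^1\sum_I\frac{p_Ip_I^T}{b_I}\,\mathbf 1\Big\{0<\|p_I\|^2\le\frac{3b_I^2}\beta\Big\}ds .$$
By Assumption 1(a), the first and second derivatives of $g_\tau$ converge almost everywhere to those of $g$. The rank-one terms of (ii) and the bounded terms of (iii) obey the two cutoffs with $2$ in place of $3$. By bounded convergence, their sum is almost surely $\preceq Q^*+o(1)I$. (If an increment tends to zero, so does its term, whose norm is at most $\sqrt{2/\beta}\,\|p_I\|$.)

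On $\mathcal G$ we have therefore shown that
$$\overline{H_\tau}\preceq Q^*+\big(E_\tau+A\gamma/\beta+o(1)\big)I ,$$
where $E_\tau\ge0$ and $\mathbb EE_\tau\le\delta\lambda/8$ by (3.11). Take $C'$ large enough that $A\gamma/\beta\le\lambda/8$. Then take $\tau$ so small that the $o(1)$ term exceeds $\lambda/4$ with probability at most $\delta$. The algorithm does not use $\tau$. Statement 1 of Theorem 6 and Markov's inequality give $Q^*\succeq\frac\lambda2I$ with probability $1-O(\delta)$.

*Step 4: sampling.* Given $\Pi$ with $\|u\|\le L$, Algorithm 2 selects a cell $I$ of its segment with probability $b_I/(2L)$. Apply the cutoffs of $Q^*$ to its summands; this only decreases $\widehat Q$. The truncated summands are independent, have mean $Q^*$, and have trace at most $(3A+6L)/\beta$. By Chebyshev's inequality, a polynomial $m$ gives $\widehat Q\succeq\frac\lambda4I$ with probability $1-O(\delta)$.

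For the upper bound, note that $\|p_I\|\le\|u\|\operatorname{tr}H_I$ for $g_\tau$. By (3.10) and Fatou's lemma, both $\operatorname{tr}\nabla^2g(y_{t_j})$ and $\|n_j\|\mathbf 1\{\|u\|\le L\}$ have expectation at most $\sqrt d/\sigma$. With probability $1-O(\delta)$, all of them are at most $m\sqrt d/(\delta\sigma)$. Hence
$$\tfrac\lambda4I\preceq\widehat Q\preceq\mathrm{poly}\cdot I. \tag{3.12}$$
None of $\beta$, $A$, $m$ or these bounds depends on $C'$ or $N$.

*Step 5: using only values.* Put $v_i=T^{-1}e_i$. An entry of $T^{-T}\widehat QT^{-1}$ requires second derivatives of $g$ along $v_i$ and $v_i+v_k$, and first derivatives along $v_i$ and $u$. In the original coordinates these directions are $e_i$, $e_i+e_k$ and $Tu$, all of which are available. Their normalized lengths are at most $\kappa^{O(1)}$. For large $C'$, each of the following holds except with probability $\delta$.

- Every $y_{t_j}$ is flat in all required directions. By (3.9), each failure has probability at most $\gamma\|v\|/\sigma$. Central second differences with step $\ell$ then have error at most $\gamma$.
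- At all cell endpoints, of which there are at most $2m/\ell$, forward differences with step $\ell^6$ have error at most $\ell^3$. Indeed, the error lies between $0$ and $\partial_vg(y+\ell^6v)-\partial_vg(y)$, whose expectation is at most $2\ell^6\|v\|^2/\sigma$.
- Every $\vartheta_j$ is at distance more than $2\ell^3$ from all endpoint slopes on its segment.
- Every selected cell has $b_I\ge\ell^2$.

Evaluate the gauge to accuracy $\ell^{10}$ by bisection along a ray, using $O(\log(N\kappa))$ evaluations of $f$. On these events, the computed bisection selects the correct cells, and $\langle v_i,n_j\rangle$ is obtained with error $\ell\kappa^{O(1)}$. For large $C'$, the entries can be rounded to short numbers so that $\|T^TQT-\widehat Q\|\le\lambda/8$. We compute only entries with $i\le k$, which makes $Q$ symmetric. With (3.12), this proves statement 3.

One entry costs $O(m\log^2(N\kappa))$ evaluations. Every query point is determined by $o$, the record, the tape, and a constant number of scalars with $O(\log(N\kappa))$ bits. High-precision vectors are therefore never stored. This proves statement 2. □

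**Proof of Theorem 2.** We show by induction that each round of Algorithm 3 starts with a $32d\Lambda^C$-rounding of $K_a$, as long as no subroutine has failed. This holds initially, since $K_2=\mathbb B$.

After line 1, let $x^*$ be a minimizer. The point $o-(x^*-o)/(4d)$ lies in $K_a$, so convexity gives
$$a-f(o)\ge\frac{a-f^*}{4d+1}\ge\frac{a-f^*}{5d}.$$
If line 2 stops, then $f(o)-f^*\le a-f^*\le20d\epsilon_0=\epsilon$. Otherwise, the interval in line 3 has length more than $\epsilon_0$, and the new level $a'$ satisfies
$$2\epsilon_0\le a'-f^*\le\Big(1-\frac1{20d}\Big)(a-f^*).$$
There are consequently $O(\Lambda)$ rounds.

The body $K_{a'}$ contains the ball $x^*+\epsilon_0(\mathbb B-x^*)$. Also $o+\frac12(K_a-o)\subseteq K_{a'}\subseteq K_a$, so line 3 produces an $8d$-rounding $(o,T)$ of $K_{a'}$. Theorem 7 applies. By its statement 3, the new matrix $T_{\rm new}$ of line 5 can be rounded so that the singular values of $T^{-1}T_{\rm new}$ lie in $[\frac14\Lambda^{-C},1]$. Thus $(o,T_{\rm new})$ is a $32d\Lambda^C$-rounding, and Lemma 4(a) supplies its entries. This completes the induction.

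Each round makes its random choices from a fresh portion of the tape and fails with conditional probability $O(\delta)$. For small $c_0$, the total failure probability is at most $1/3$.

Within a round, subroutines are nested to an absolute constant depth, and each makes polynomially many calls. At most two records are held at once. Only the innermost subroutine, Algorithm 2, depends on $N$. The totals are $O(\Lambda+\log N)$ bits and $\mathrm{poly}\cdot\log^2(2N)$ evaluations. We abort if either budget would be exceeded, so the bounds also hold on failing runs. □

**Proof of Theorem 3.** Only Algorithm 2 used Assumption 1, and we replace it. The average $\overline g$ over a plane $(x,U)$ is determined by the restriction of $f$ to $o+T\operatorname{span}(x,U)$. One section query therefore evaluates it.

Take the central second difference quotient of $\overline g$ at $\Pi$, in the variable $x$, along $v$ and with step $\eta$, where $\eta\|v\|\le\sigma$. With $g_\tau$ in place of $g$, this quotient is an average of $v^T\overline{H_\tau}v$ over the planes $\Pi+(s\eta v,0)$, $|s|\le1$. Use statement 2 of Theorem 6 and the Lipschitz bound on $\overline{H_r}$, and let $\tau\to0$. The quotient differs from $v^T\overline{H_r}(\Pi)v$, in expectation on $\mathcal G$, by at most
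$$\|v\|^2\Big(10^6(d/\lambda)^2r^{1/8}+3\eta\|v\|/r^2\Big).$$

Choose $r=\kappa^{-C'}$ with $C'$ large, and $\eta=r^3$. Apply the bound to $v=T^{-1}e_i$ and $v=T^{-1}(e_i+e_k)$. By polarization we obtain a symmetric matrix $Q$ with short entries such that $\|T^TQT-\overline{H_r}(\Pi)\|\le\lambda/2$ with probability $1-O(\delta)$. Each entry takes $O(1)$ section queries.

By statement 1 of Theorem 6 and (3.10), we have $\lambda I\preceq\overline{H_r}(\Pi)\preceq\frac{\sqrt d}{\delta\sigma}I$ with probability $1-O(\delta)$. The conclusions of Theorem 7 thus hold with section queries and without $N$. The proof of Theorem 2 now applies unchanged. □
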